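# The Exact Minimax Risk of Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $w\in\mathbb R^d$ from $n$ samples of $y=\langle w,x\rangle+\epsilon\langle f,x\rangle$, where $x$ and $\epsilon$ are independent standard Gaussians and $f$ is unknown. Baby, Das, Nagaraj and Netrapalli (2023) determined the optimal squared error up to polylogarithmic factors. We determine it up to a factor $1+o(1)$. Whenever $n/d\to\infty$, the minimax risk is
$$(1+o(1))\,\|f\|^2\left(\frac1n+\kappa\frac{d^2}{n^2}\right),$$
where $\kappa$ is given by an explicit $2\times2$ fixed point equation. A polynomial-time estimator comes within any fixed factor greater than one of this risk. When $f$ is known, the constant is $2/\pi$ instead, and we prove that $5/(2\pi)<\kappa\le 9/(2\pi)$. Learning the noise model is therefore asymptotically free exactly when $d=o(\sqrt n)$.

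## 1 Introduction

When the noise level in a regression depends on the covariates, a few samples can be far more informative than the rest. Known noise levels are exploited by weighted least squares. Unknown ones must be learned from the same data. In fixed dimension, under regularity conditions, this costs nothing to first order (Carroll, 1982; Robinson, 1987). We compute what it costs in high dimension for the model
$$y=\langle w,x\rangle+\epsilon\langle f,x\rangle,\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,1)\ \text{independent}.\tag{1}$$

For $n\ge d\,\mathrm{polylog}(d/\delta)$, the SymbLearn algorithm of Baby et al. (2023) has squared error at most $\|f\|^2(1/n+d^2/n^2)\,\mathrm{polylog}(nd/\delta)$ with probability $1-\delta$. Their lower bound matches this up to logarithms and holds even when $f$ is known. This leaves open whether the logarithms are needed, what the leading constant is, and whether ignorance of $f$ has any cost.

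### 1.1 Contributions

Let $\mathcal R(n,d)$ be the minimax value of $\mathbb E\|\hat w-w\|^2/\|f\|^2$, and let $\mathcal R_{\rm or}(n,d)$ be its value for an oracle that knows $f$.

**Theorem 1 (Main Result (Informal)).** *Along every sequence with $n/d\to\infty$,*
$$\mathcal R(n,d)\sim\frac1n+\kappa\,\frac{d^2}{n^2},\qquad \mathcal R_{\rm or}(n,d)\sim\frac1n+\frac2\pi\,\frac{d^2}{n^2},\qquad\text{where}\quad \frac5{2\pi}<\kappa\le\frac9{2\pi}.$$
*For each fixed $\eta>0$, a polynomial-time estimator asymptotically attains $\mathcal R(n,d)$ within a factor $1+\eta$.*

**Upper bound.** Close to the hyperplane $f^\perp$, model (1) can be rewritten as a linear regression with two responses and additive noise. One response is $y$. The other is the coordinate of $x$ along an estimate of $f$. We first locate the hyperplane to accuracy $O(d/n)$, and then solve this two-response problem by approximate message passing (AMP). The first stage already removes all extra logarithms from the error bound and sample requirement of SymbLearn (Theorem 9).

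**Lower bound.** Since $\kappa>2/\pi$, no argument that fixes $f$ can give the right constant. We use a scale invariance of the two-response problem to show that no estimator, efficient or not, improves on AMP.

### 1.2 Related Work

The closest work is Baby et al. (2023), whose bounds are the best published ones for (1) that we know of. Earlier, Chaudhuri et al. (2017) studied the model with active sampling. Zhou et al. (2026) use matrix-valued AMP to analyze Huber regression when the noise scale depends on a single index. That work concerns a given estimator rather than the minimax risk. Compton and Schramm (2026) treat unknown variances that are independent of the covariates, which leads to different rates.

We borrow several ideas.

- Localization near a hyperplane comes from halfspace learning (Balcan et al., 2007). Its Gaussian rejection-sampling form appears in Diakonikolas et al. (2018).
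- Our iteration is a two-response version of the AMP of Donoho and Montanari (2016). Fisher information of a smoothed noise law describes optimal M-estimation in Bean et al. (2013). Barbier et al. (2019) compute Bayes risks of generalized linear models at fixed $n/d$.
- The lower bound draws on the link between information per sample and learning curves (Opper and Haussler, 1991; Haussler et al., 1994). It also draws on proofs of optimality of AMP by information identities (Deshpande and Montanari, 2014).
- The oracle lower bound adapts a leverage argument of Mourtada (2022).

### 1.3 Organization

Section 2 defines $\kappa$ and gives a rough estimator. Section 3 describes two refinements, which Section 4 combines. Sections 5 and 6 state the results and outline the proofs, and Section 7 concludes. Full proofs are in the appendices.

### 1.4 Notation

We write $\phi$ for the standard normal density and $\lambda=\phi(0)=(2\pi)^{-1/2}$. For a unit vector $e$, let $Q_e=I-ee^\top$. Matrix norms are operator norms unless marked $F$. The operator $\mathcal P_M$ is convolution with $\mathcal N(0,M)$. A map $\psi:\mathbb R^2\to\mathbb R^2$ has Jacobian $\psi'$ and acts on matrices row by row. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

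## 2 Problem Formulation and Preliminaries

We observe $n$ independent samples from (1). Allowing randomized estimators, define
$$\mathcal R(n,d)=\inf_{\hat w}\ \sup_{w\in\mathbb R^d,\ f\ne0}\frac{\mathbb E\|\hat w-w\|^2}{\|f\|^2}.$$
The oracle risk $\mathcal R_{\rm or}(n,d)$ is defined with $f$ fixed. By rotation and scaling it does not depend on $f$.

### 2.1 The constant $\kappa$

For $(r,z)\in\mathbb R^2$ with $z\neq0$, let
$$q(r,z)=|z|^{-1}\phi(r/z).$$
This is the density of $(\epsilon Z,Z)$ when $Z$ is distributed according to Lebesgue measure. It has infinite mass and satisfies $q(c\xi)=q(\xi)/c$ for $c>0$. For a $2\times2$ matrix $M\succ0$, put
$$q_M=\mathcal P_Mq,\qquad J(M)=\int_{\mathbb R^2}\frac{\nabla q_M\nabla q_M^\top}{q_M},\qquad \mathcal F(M)=(\lambda J(M))^{-1}.$$

**Lemma 2 (The constant).** *The map $\mathcal F$ has a unique positive definite fixed point $M_\star$, and its iterates converge to $M_\star$ geometrically from any $M\succ0$. The matrix $M_\star$ is diagonal. Its entry $\kappa:=(M_\star)_{11}$ satisfies $5/(2\pi)<\kappa\le9/(2\pi)$.*

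The proof is in Appendix A.

### 2.2 Estimation of $w$ and $f$ to constant accuracy

We start from least absolute deviations (LAD) and a bounded variant of the spectral method of Netrapalli et al. (2013).

> **Algorithm 1 (Rough estimate).** Input: $3m$ samples.
> 1. Let $\hat w$ minimize $\sum_{i\le m}|y_i-\langle \hat w,x_i\rangle|$.
> 2. Arrange the remaining samples in $m$ pairs $(x_i,y_i),(x_i',y_i')$, with residuals $r_i,r_i'$ under $\hat w$.
> 3. Output $\hat w$ and a top unit eigenvector $\hat e$ of $S=m^{-1}\sum_i\mathbf 1\{|r_i|>|r_i'|\}\,x_ix_i^\top$.

**Lemma 3 (Rough estimate).** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that the following holds for $t\ge1$ and $m\ge C_\gamma(d+t)$. With probability at least $1-\exp(-t)$,*
$$\|\hat w-w\|\le\gamma\|f\|,\qquad \min_\pm\big\|\hat e\pm f/\|f\|\big\|\le\gamma .$$
*Moreover, $\mathbb E\|\hat w-w\|^4\le Cm^6\|f\|^4$.*

## 3 Estimating with Partial Information

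### 3.1 Estimate $w$ and $f$ when the direction of $f$ is roughly known

Fix a unit vector $e$ and $\sigma\in(0,1]$, and let $A=Q_e+\sigma ee^\top$. Keep each sample with probability $\exp(-(\sigma^{-2}-1)\langle e,x\rangle^2/2)$. The overall acceptance probability is $\sigma$, and an accepted $x$ has law $\mathcal N(0,A^2)$. Hence the accepted pairs $(A^{-1}x,y)$ follow model (1) exactly, with parameters $(Aw,Af)$. If $e$ is within angle $O(\sigma)$ of $\pm f$, the new noise level is $O(\sigma\|f\|)$.

> **Algorithm 2 (Localization).** Input: $n$ samples and $t\ge1$.
> 1. Obtain a direction $e_0$ from Algorithm 1.
> 2. For $j=0,\dots,k$, filter a fresh batch as above with $e=e_j$ and $\sigma=2^{-j}$. Run Algorithm 1 on the pairs $(A^{-1}x,y)$ to get $(\hat w,\hat e)$, and set $e_{j+1}=A^{-1}\hat e/\|A^{-1}\hat e\|$.
> 3. Output $e=e_k$ and $w_0=Q_e\hat w$, with $\hat w$ from the last round.

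Appendix B gives $k$ and the batch sizes, and proves Lemma 3 and the next theorem.

**Theorem 4 (Localization).** *There is an absolute constant $C_0$ such that, for $n\ge C_0(d+t)$, with probability at least $1-\exp(-t)$,*
$$\|Q_ew-w_0\|+\|Q_ef\|\le C_0\|f\|\,\frac{d+t}{n}.$$
*Moreover, $\mathbb E\|Q_ew-w_0\|^4\le Cn^6\|f\|^4$.*

### 3.2 Estimate $w$ and $f$ when both are known to order $d/n$

After rescaling, the samples with $|\langle e,x\rangle|=O(d/n)$ follow the *slab model*. It has a width $L$ and a parameter $\Theta=(\theta_1,\theta_2)\in\mathbb R^{p\times2}$. One observes $(g,Y,T)$, where $g\sim\mathcal N(0,I_p)$, $T\sim\mathrm{Unif}[-L,L]$ and $\epsilon\sim\mathcal N(0,1)$ are independent, and
$$Y=\langle\theta_1,g\rangle+\epsilon Z,\qquad Z=T-\langle\theta_2,g\rangle .\tag{2}$$
Equivalently, $(Y,T)^\top=\Theta^\top g+\xi$ with $\xi=(\epsilon Z,Z)^\top$.

Given $N$ samples, let $G$ have rows $g_i$ and let $\mathbf Y$ have rows $(Y_i,T_i)$. The maps $\psi_\ell$ below are smooth truncations of rescaled scores $-\nabla\log q_M$. They are constructed in Appendix C and do not depend on $p$ or the data.

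> **Algorithm 3 (Message passing).** Input: $G,\mathbf Y$ and a bound $B\ge\|\Theta\|_F$.
> 1. Estimate $\Gamma=\Theta^\top\Theta$ by $\hat\Gamma$, using the moment identities (7).
> 2. Draw a standard Gaussian $W\in\mathbb R^{p\times2}$. Set $\Theta^0=p^{-1/2}W(B^2I-\hat\Gamma)_+^{1/2}$ and $R^0=\mathbf Y-G\Theta^0$.
> 3. For $\ell=0,\dots,k-1$, set
> $$\Theta^{\ell+1}=\Theta^\ell+p^{-1}G^\top\psi_\ell(R^\ell),\qquad R^{\ell+1}=\mathbf Y-G\Theta^{\ell+1}+\psi_\ell(R^\ell).$$
> 4. Output $\tilde\Theta=(\tilde\theta_1,\tilde\theta_2)=\Theta^k$.

**Theorem 5 (Message passing).** *For all $B,\delta>0$ there are $L$, $k$ and $\psi_0,\dots,\psi_{k-1}$ with the following property. Let $p\to\infty$, $\|\Theta\|_F\le B$, and $N/p\to2\lambda L$ in probability. Suppose that, given $N$, the samples are i.i.d. from the slab model. Then, uniformly in $\Theta$,*
$$\mathbb P\big(\|(\Theta-\tilde\Theta)^\top(\Theta-\tilde\Theta)-M_\star\|>\delta\big)\to0 .$$
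*This remains true if the $Y_i$ are replaced by any $Y_i'$ with $N^{-1}\sum_i|Y_i'-Y_i|^4\to0$ in probability.*

## 4 Algorithm

> **Algorithm 4.** Input: $n$ samples and $\eta\in(0,1/2]$.
> 1. If $d<n^{1/3}$, append independent Gaussian coordinates to the covariates so that $d=\lceil n^{1/3}\rceil$. Discard these coordinates from the output.
> 2. Run Algorithm 2 with $t=d$ on $\lceil\eta n\rceil$ samples to get $(e,w_0)$. For the other $n_2$ samples, write $x_i=z_ie+g_i$ with $g_i\in e^\perp\cong\mathbb R^p$ and $p=d-1$.
> 3. Let $\hat\beta$ and $\hat s^2$ be the empirical mean and variance of $b_i=(y_i-\langle w_0,x_i\rangle)/z_i$ over the samples with $|z_i|\ge\eta$. If there are fewer than $(1-\eta)n_2$ such samples, stop and return the full-sample LAD estimate.
> 4. Let $\rho=p/n_2$ and $B=3C_0/\eta$, and take $L$ from Theorem 5 with $\delta=\eta$. Keep each sample with $|z_i|\le L\rho$ with probability $\phi(L\rho)/\phi(z_i)$. Run Algorithm 3 on the kept samples, using
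> $$T_i=\frac{z_i}\rho,\qquad Y_i'=\frac{y_i-\langle w_0,x_i\rangle-\hat\beta z_i}{\hat s\rho}.$$
> 5. Project $\tilde\theta_1$ onto the ball of radius $B$ to get $\check\theta_1$. Output $\hat w=w_0+\hat\beta e+\hat s\rho\,\check\theta_1$.

For fixed $\eta$ the running time is polynomial. The main work is $O(\log n)$ linear programs and eigenvector computations, followed by a constant number of matrix products.

## 5 Main Results

**Theorem 6 (Upper bound).** *For every $\eta\in(0,1/2]$ there is $C_\eta$ such that, for all $d\ge1$, $n\ge C_\eta d$, $w$ and $f\neq0$, Algorithm 4 satisfies*
$$\mathbb E\|\hat w-w\|^2\le(1+C\eta)\,\|f\|^2\left(\frac1n+\kappa\frac{d^2}{n^2}\right).$$

**Theorem 7 (Minimax lower bound).** *For every $\eta>0$ there is $C_\eta$ such that, for all $d\ge1$ and $n\ge C_\eta d$,*
$$\mathcal R(n,d)\ge(1-\eta)\left(\frac1n+\kappa\frac{d^2}{n^2}\right).$$

**Theorem 8 (Known noise model).** *For all $n\ge d$,*
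$$\mathcal R_{\rm or}(n,d)\ge\frac1n+\frac2\pi\,\frac{(d-1)^2}{(n+1)^2}.$$
*The ratio of the two sides tends to $1$ as $n/d\to\infty$.*

Thus, when $n/d\to\infty$, the ratio $\mathcal R/\mathcal R_{\rm or}$ tends to $1$ if and only if $d^2/n\to0$. If $d^2/n\to\infty$, it tends to $\pi\kappa/2\in(5/4,9/4]$.

**Theorem 9 (Finite-sample bound).** *Let $\delta\in(0,1/2)$ and $n\ge C(d+\log(1/\delta))$. Run only Steps 2 and 3 of Algorithm 4, with $\eta=1/2$ and $t=\log(3/\delta)$, and output $\hat w=w_0+\hat\beta e$. With probability at least $1-\delta$,*
$$\|\hat w-w\|^2\le C\|f\|^2\left(\frac{\log(1/\delta)}n+\frac{d^2}{n^2}\right).$$

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

## 6 Key Ideas behind Proofs

### 6.1 Upper bound: Theorem 6

Samples far from $e^\perp$ determine $\langle w,e\rangle$ with variance about $\|f\|^2/n$. The other coordinates come from the slab. Away from the slab's boundary, the noise $\xi$ in (2) behaves as if it were independent of $g$, with density proportional to $q$.

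If the current error has Gram matrix $M$, the AMP residuals have density approximately proportional to $q_M$. One step along their score changes $M$ to about $\mathcal F(M)$. The map $\mathcal F$ is monotone and homogeneous of degree $1/2$, so it contracts to $M_\star$.

### 6.2 Lower bound: Theorem 7

A slab of infinite width is exactly scale invariant: multiplying the amount of data by $K$ is equivalent to dilating the prior by $K$. There are $2p$ unknowns, so mutual information grows at least like $2p\log K$. At some prior scale, an extra fraction $\delta$ of the data must therefore carry at least about $2p\delta$ nats.

On the other hand, an estimator with error matrix $M$ predicts the extra data well enough to limit this information to $p\delta\lambda\operatorname{tr}(MJ(M))$. At $M=M_\star$, the limit is exactly $2p\delta$. Any improvement on the AMP estimate would lower it, which is a contradiction.

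## 7 Conclusion and Discussion

We have identified the minimax risk of (1) to first order whenever $n/d\to\infty$, and shown that an unknown noise model has a cost once $d$ is of order $\sqrt n$. We characterize and bracket $\kappa$, but do not have a closed form for it. Our proofs also give no explicit value of $C_\eta$. The exact risk at fixed $n/d$, and the constants for other noise scales such as $|\langle f,x\rangle|^\alpha$, are natural next questions.

## Appendix A. Analysis of the Constant

### A.1 Technical Lemmas

For $a>0$ let $D_a=\operatorname{diag}(a,0)$. Then
$$q_{D_a}(r,z)=(a+z^2)^{-1/2}\phi\big(r/\sqrt{a+z^2}\big).$$
This function is positive, vanishes at infinity and has bounded derivatives of all orders. Its logarithm grows at most quadratically. Every $M\succ0$ dominates some $D_a$, so $q_M=\mathcal P_{M-D_a}q_{D_a}$ has the same properties, locally uniformly in $M$. Integrating first over $r$ gives
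$$J(D_a)=\operatorname{diag}\left(\int\frac{dz}{a+z^2},\ \int\frac{2z^2\,dz}{(a+z^2)^2}\right)=\frac{\pi}{\sqrt a}\,I.\tag{3}$$

**Lemma 10.** *For $M\succ0$, the matrix $J(M)$ is finite and positive definite, and $J(cM)=c^{-1/2}J(M)$ for $c>0$. If $M\succ0$ or $M=D_a$, and $M'\succeq M$, then $J(M')\preceq J(M)$.*

*Proof.* For any direction $\nu$, Cauchy–Schwarz gives
$$(\partial_\nu q_{M'})^2/q_{M'}\le\mathcal P_{M'-M}\big[(\partial_\nu q_M)^2/q_M\big].$$
Integrating proves monotonicity, and (3) then gives finiteness. A positive function that vanishes at infinity is not constant in any direction, so $J(M)\succ0$. Scaling follows from $q_{c^2M}(c\xi)=q_M(\xi)/c$. ∎

For nonnegative functions, let $\mathsf D(\varphi\|\chi)=\int(\varphi\log(\varphi/\chi)-\varphi+\chi)$. The integrand is nonnegative. Define
$$\Psi(M)=\mathbb E_{h\sim\mathcal N(0,M)}\,\mathsf D\big(q(\cdot-h)\,\|\,q_M\big).$$
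The next lemma is a form of de Bruijn's identity.

**Lemma 11.** *For $M\succ0$, we have $\Psi(M)=\operatorname{tr}(MJ(M))$. In particular, $\Psi(cM)=\sqrt c\,\Psi(M)$. For $0\prec M\preceq M'$,*
$$\Psi(M)\le\Psi(M')-\tfrac12\operatorname{tr}\big((M'-M)J(M')\big).\tag{4}$$

*Proof.* Let $\Phi(x)=x\log x$. By Tonelli's theorem, $\Psi(M)=\int[\mathcal P_M\Phi(q)-\Phi(q_M)]$.

Take $M=0$ or $M\succ0$, and let $M'\succeq M$ be positive definite. Put $E=M'-M$ and $M_\tau=M+\tau E$. For $0<\tau<1$, the heat equation gives, pointwise,
$$\frac d{d\tau}\mathcal P_{(1-\tau)E}\Phi(q_{M_\tau})=-\frac12\mathcal P_{(1-\tau)E}\left[\frac{\nabla q_{M_\tau}^\top E\,\nabla q_{M_\tau}}{q_{M_\tau}}\right].$$
Differentiation is justified by the growth bounds above and the inequality $\|\nabla\varphi\|^2\le2\varphi\sup\|\nabla^2\varphi\|$ for $\varphi\ge0$.

Continuity at the endpoints needs comment only at $\tau=0$ with $M=0$. Since $q(\xi)\le C/\|\xi\|$, we have $q_{\tau E}\to q$ off the line $z=0$. Jensen's inequality gives $\mathcal P_{(1-\tau)E}\Phi(q_{\tau E})\le\mathcal P_E\Phi(q)$. Fatou's lemma gives the matching lower limit, because $\Phi$ is bounded below.

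Now write
$$\mathcal P_{M'}\Phi(q)-\Phi(q_{M'})=\mathcal P_E\big[\mathcal P_M\Phi(q)-\Phi(q_M)\big]+\big[\mathcal P_E\Phi(q_M)-\Phi(q_{M'})\big].$$
Both brackets are nonnegative. Integrating over $\mathbb R^2$ and using the derivative formula,
$$\Psi(M')=\Psi(M)+\frac12\int_0^1\operatorname{tr}(EJ(M_\tau))\,d\tau .$$
For $M=0$, the scaling $J(\tau M')=\tau^{-1/2}J(M')$ gives the first claim. For $M\succ0$, the bound $J(M_\tau)\succeq J(M')$ gives (4). ∎

### A.2 Proof of Lemma 2

**Fixed point.** The positive definite cone is complete in the Thompson metric
$$d_T(M,M')=\inf\{\log c:\ c^{-1}M\preceq M'\preceq cM\}.$$
By Lemma 10, $\mathcal F$ is monotone and $\mathcal F(cM)=\sqrt c\,\mathcal F(M)$. So $\mathcal F$ is a $\frac12$-contraction, which gives existence, uniqueness and convergence. Since $q$ is even in $r$, uniqueness forces $M_\star=\operatorname{diag}(\kappa,\kappa')$. We record that
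$$\lambda J(M_\star)=M_\star^{-1},\qquad\lambda\Psi(M_\star)=2.\tag{5}$$

**Upper bound on $\kappa$.** For $0<b<\kappa'$, Lemma 11 and (5) give
$$\lambda\kappa J_{11}(\operatorname{diag}(\kappa,b))\le\lambda\Psi(\operatorname{diag}(\kappa,b))\le2-\frac{\kappa'-b}{2\kappa'}.$$
Let $b\downarrow0$. Fatou's lemma and (3) yield $\lambda\pi\sqrt\kappa\le3/2$. Since $(\lambda\pi)^2=\pi/2$, this says $\kappa\le9/(2\pi)$. We also have $1/\kappa'=\lambda J_{22}(M_\star)\le\lambda\pi/\sqrt\kappa$, so $\kappa/\kappa'\le3/2$.

**Lower bound on $\kappa$.** Let $b=\kappa'/\kappa\ge2/3$ and $M=\operatorname{diag}(1,b)$. Put $V=1+z^2$ and
$$\mu(r,z,\omega)=q_{D_1}(r,z)\,b^{-1/2}\phi\big((\omega-z)/\sqrt b\big),$$
so that $q_M(r,\omega)=\int\mu\,dz$. Let $\chi(z)=\tau z/V^2$ for a constant $\tau$. Adding a derivative in $z$ does not change the integral, so
$$\partial_rq_M=\int\big[\partial_r\mu+\partial_z(r\chi\mu)\big]dz=\int U\mu\,dz,$$
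where
$$U=r\left[-\frac1V+\chi'+\frac{\chi z}V\Big(\frac{r^2}V-1\Big)+\frac{\chi\cdot(\omega-z)}b\right].$$
By Cauchy–Schwarz, $J_{11}(M)\le\iiint U^2\mu$. Given $z$, the variables $\zeta=r/\sqrt V$ and $(\omega-z)/\sqrt b$ are independent standard Gaussians under $\mu$. Using $\mathbb E\zeta^2(\zeta^2-1)=2$ and $\mathbb E\zeta^2(\zeta^2-1)^2=10$,
$$\iint U^2\mu\,dr\,d\omega=\frac1V\Big(1-\tau\frac{1-z^2}{V^2}\Big)^2+\frac{6\tau^2z^4}{V^5}+\frac{\tau^2z^2}{bV^3}.$$
The substitution $z=\tan\theta$ evaluates the integral over $z$:
$$J_{11}(M)\le\pi\Big[1-\frac\tau2+\tau^2\Big(\frac7{32}+\frac9{64}+\frac1{8b}\Big)\Big]\le\pi\Big[1-\frac\tau2+\frac{35}{64}\tau^2\Big].$$
Taking $\tau=16/35$ gives $J_{11}(M)\le31\pi/35$. Since $1/\kappa=\lambda\kappa^{-1/2}J_{11}(M)$, we obtain $\kappa\ge(35/31)^2\cdot2/\pi>5/(2\pi)$. ∎

## Appendix B. Analysis of the Rough Estimate and Localization

We use the standard Dudley, Bernstein and Davis–Kahan inequalities, as in Vershynin (2018).

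### B.1 Proof of Lemma 3

By scaling, let $\|f\|=1$. The excess LAD objective at $w+\Delta$ is
$$\mathcal L(\Delta)=m^{-1}\sum_i\big(|\langle\epsilon_if-\Delta,x_i\rangle|-|\langle\epsilon_if,x_i\rangle|\big).$$
Since $\epsilon$ is symmetric and $\|\epsilon f-\Delta\|+\|\epsilon f+\Delta\|\ge2\max(|\epsilon|,\|\Delta\|)$,
$$\mathbb E\mathcal L(\Delta)\ge\sqrt{2/\pi}\ \mathbb E(\|\Delta\|-|\epsilon|)_+ .$$
The increments of $\mathcal L-\mathbb E\mathcal L$ have sub-Gaussian norm at most $C\|\Delta-\Delta'\|/\sqrt m$. By Dudley's inequality, its absolute value on the unit ball is at most $C\sqrt{(d+t)/m}$, with probability at least $1-\frac12\exp(-t)$.

Fix $\gamma'\in(0,\gamma]$. If $m/(d+t)$ is large enough in terms of $\gamma'$, then on this event $\mathcal L>0=\mathcal L(0)$ on the sphere of radius $\gamma'$. Convexity gives $\|\hat w-w\|\le\gamma'$.

Condition on such a $\hat w$. If $\hat w=w$, symmetry gives $\mathbb ES=\frac12I+c_0ff^\top$, where
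$$c_0=\operatorname{Cov}\big(\mathbf 1\{|\epsilon z|>|\epsilon'z'|\},\,z^2\big)$$
for independent standard Gaussians $\epsilon,z,\epsilon',z'$. We have $c_0>0$, because the conditional probability of the event is strictly increasing in $z^2$.

In general, the indicator differs from its value at $\hat w=w$ with probability at most
$$\omega(\gamma')=\mathbb P\big(\big||\epsilon z|-|\epsilon'z'|\big|\le\sqrt{\gamma'}\big)+2\sqrt{\gamma'},$$
by Markov's inequality. This tends to $0$ with $\gamma'$. By Cauchy–Schwarz, $\mathbb ES$ changes by at most $\sqrt{3\omega(\gamma')}$ in norm. Bernstein's inequality on a $\frac14$-net gives $\|S-\mathbb ES\|\le C\sqrt{(d+t)/m}$ with probability at least $1-\frac12\exp(-t)$. Choose $\gamma'$ small and then $C_\gamma$ large. The Davis–Kahan theorem gives the bound on $\hat e$.

For the moment bound, let $X$ be the design matrix of the first $m$ samples. Optimality of $\hat w$ gives $\|X(\hat w-w)\|_1\le2\sum_i|\epsilon_i\langle f,x_i\rangle|$. Hence
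$$\|\hat w-w\|^2\le4\operatorname{tr}\big((X^\top X)^{-1}\big)\Big(\sum_i|\epsilon_i\langle f,x_i\rangle|\Big)^2 .$$
The trace is a sum of $d$ inverse $\chi^2_{m-d+1}$ variables, which have bounded fourth moments for $m\ge d+10$. Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Theorem 4

**One round.** Suppose that $\|Q_ef\|\le\sigma|\langle e,f\rangle|$ and that Algorithm 1 succeeds with accuracy $\gamma$. Then $\|Af\|\le\sqrt2\sigma\|f\|$, and $\bar e=Af/\|Af\|$ satisfies $|\langle\bar e,e\rangle|\ge1/\sqrt2$. Since $Q_eA=Q_e$,
$$\|Q_e\hat w-Q_ew\|\le\sqrt2\gamma\sigma\|f\|.$$
The vectors $f$ and $A^{-1}\hat e$ are parallel, respectively, to
$$e+\sigma\frac{Q_e\bar e}{\langle\bar e,e\rangle}\qquad\text{and}\qquad e+\sigma\frac{Q_e\hat e}{\langle\hat e,e\rangle}.$$
These have norm at least $1$ and, for small $\gamma$, differ by at most $C\gamma\sigma$. Fix a small absolute $\gamma$. The new direction $e'$ then satisfies $\|Q_{e'}f\|\le\frac\sigma2|\langle e',f\rangle|$. The initial call supplies the hypothesis for $\sigma=1$.

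**Sample sizes.** Let $t_j=t+k-j+2$, and let $m_j=3\lceil C_\gamma(d+t_j)\rceil$ with $C_\gamma\ge4$. The initial call uses $m_0$ samples. Round $j$ filters $2^{j+1}m_j$ samples and uses the first $m_j$ accepted ones. Too few are accepted with probability at most $\exp(-m_j/4)\le\exp(-t_j)$. In that case we stop and return $e_0$ and $Q_{e_0}\hat w$ from the initial call.

The total failure probability is at most $\exp(-t_0)+2\sum_j\exp(-t_j)\le\exp(-t)$. The total number of samples is at most $C_12^k(d+t)$ for an absolute $C_1$. Take the largest $k$ for which this is at most $n$. Then $2^{-k}\le2C_1(d+t)/n$, and round $k$ gives the claimed error.

In every case, $\|Q_ew-w_0\|$ is bounded by the LAD error of either the initial or the last call. Since $\|Af\|\le\|f\|$, Lemma 3 gives the moment bound. ∎

## Appendix C. Analysis of Message Passing

### C.1 State Evolution

We use the following special case of Javanmard and Montanari (2013, Theorem 1 and Section 3.5); see also Feng et al. (2022, Section 6.7).

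**Lemma 12 (State evolution).** *Let $p\to\infty$ and $N/p\to\alpha\in(0,\infty)$. Suppose the following are independent:*

- *a standard Gaussian matrix $G\in\mathbb R^{N\times p}$;*
- *$\bar\Xi\in\mathbb R^{N\times2}$, whose rows are i.i.d. copies of a fixed $\bar\xi$ with all moments finite;*
- *$\bar\Delta^0\in\mathbb R^{p\times2}$, with $(\bar\Delta^0)^\top\bar\Delta^0\to\Sigma_0\succ0$ in probability.*

*For $\psi_\ell\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ and $\psi_{-1}=0$, define*
$$\bar H^\ell=G\bar\Delta^\ell+\psi_{\ell-1}(\bar\Xi+\bar H^{\ell-1}),\qquad\bar\Delta^{\ell+1}=\bar\Delta^\ell C_\ell^\top-p^{-1}G^\top\psi_\ell(\bar\Xi+\bar H^\ell),$$
*where $C_\ell=p^{-1}\sum_i\psi_\ell'(\bar\xi_i+\bar h_i^\ell)$ and $\bar h_i^\ell$ are the rows of $\bar H^\ell$. Let $h_\ell\sim\mathcal N(0,\Sigma_\ell)$ be independent of $\bar\xi$, and let $\Sigma_{\ell+1}=\alpha\,\mathbb E[(\psi_\ell\psi_\ell^\top)(\bar\xi+h_\ell)]$.*

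*Then, for each fixed $\ell$ and in probability, $(\bar\Delta^\ell)^\top\bar\Delta^\ell\to\Sigma_\ell$, and the empirical law of $(\bar\xi_i,\bar h^\ell_i)$ converges weakly to that of $(\bar\xi,h_\ell)$.*

This is the rectangular AMP recursion with matrix $G/\sqrt p$, iterates $\sqrt p\,\bar\Delta^\ell$, and nonlinearities the identity and $-\psi_\ell$. Because $G$ is rotation invariant, a uniformly random rotation may be applied to $\bar\Delta^0$. No further condition on its rows is therefore needed.

### C.2 Proof of Theorem 5

It suffices to treat an arbitrary sequence of parameters $\Theta$. We apply Lemma 12 conditionally on $N$.

**Step 1: the nonlinearities.** Set $M_0=B^2I$. Given $M_\ell\succ0$, choose $\chi\in C_c^\infty$ close to $-\nabla\log q_{M_\ell}$ in $L^2(q_{M_\ell})$. This is possible because $J(M_\ell)$ is finite. By integration by parts, $\int\chi'q_{M_\ell}$ is close to $J(M_\ell)$, and so is $\int\chi\chi^\top q_{M_\ell}$. Thus $\psi_\ell=(\lambda\int\chi'q_{M_\ell})^{-1}\chi$ can be made to satisfy
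$$\lambda\int\psi_\ell'\,q_{M_\ell}=I,\qquad M_{\ell+1}:=\lambda\int\psi_\ell\psi_\ell^\top q_{M_\ell},\qquad d_T(M_{\ell+1},\mathcal F(M_\ell))\le2^{-\ell}.\tag{6}$$
By contraction, $M_\ell\to M_\star$. Fix $k$ with $\|M_k-M_\star\|\le\delta/2$.

These choices do not involve $L$. In the rest of the proof, constants may depend on them but not on $L$ or $p$. We write $\varepsilon_L$ for any quantity of norm at most $C\exp(-cL^2)$. Powers of $L$ are absorbed into this notation. Limits are taken as $p\to\infty$ with $L$ large and fixed.

**Step 2: initialization.** From (2),
$$\begin{aligned}\mathbb E[Y^2|T]&=T^2+\Gamma_{11}+\Gamma_{22},\\ \mathbb E[Y^3|T]&=-6\Gamma_{12}T,\\ \mathbb E[Y^4|T]&=3T^4+(6\Gamma_{11}+18\Gamma_{22})T^2+\text{const}.\end{aligned}\tag{7}$$
Regress $Y^2,Y^3,Y^4$ on $1,T,\dots,T^4$ by least squares. Solve for $\hat\Gamma$ from the constant, linear and quadratic coefficient of the three fits, respectively. The law of large numbers gives $\hat\Gamma-\Gamma=o_P(1)$. By Hölder's inequality, the same holds with $Y'$ in place of $Y$.

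Put $\bar\Delta^0=\Theta-p^{-1/2}W(M_0-\Gamma)^{1/2}$. This matrix is independent of the samples, and its Gram matrix tends to $M_0$. Moreover, $\|\Theta-\Theta^0-\bar\Delta^0\|_F=o_P(1)$.

**Step 3: making the noise independent of the design.** Let $\bar Z_i\in[-L,L)$ equal $Z_i$ modulo $2L$, and let $\bar\xi_i=(\epsilon_i\bar Z_i,\bar Z_i)$. Given $(g_i,\epsilon_i)$, the variable $\bar Z_i$ is uniform. So $\bar\xi_i$ is independent of $g_i$ and has density $(2L)^{-1}q(r,z)\mathbf 1\{|z|\le L\}$. Apply Lemma 12 with these $\bar\xi_i$ and $\alpha=2\lambda L$.

Let $\varphi\in C_c^\infty$ and $h\sim\mathcal N(0,\Sigma)$ with $\Sigma$ bounded. Then
$$\alpha\,\mathbb E\varphi(\bar\xi+h)=\lambda\int\varphi\,q_\Sigma+\varepsilon_L .$$
Indeed, $\int q(r,z)\,dr=1$, so the omitted part is at most $C\int_{|z|>L}\mathbb P(\|h\|\ge|z|-C)\,dz$. The map $\Sigma\mapsto\int\varphi q_\Sigma$ is locally Lipschitz on positive definite matrices. Induction using (6) now gives
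$$\Sigma_\ell=M_\ell+\varepsilon_L\quad(\ell\le k),\qquad C_\ell=I+\varepsilon_L+o_P(1)\quad(\ell<k).\tag{8}$$

**Step 4: comparison.** Let $\Xi$ have rows $\xi_i=(\epsilon_iZ_i,Z_i)$. Let $\Xi'$ be the response matrix given to the algorithm, minus $G\Theta$. By assumption, $\|\Xi'-\Xi\|_F=o_P(\sqrt p)$. With $\Delta^\ell=\Theta-\Theta^\ell$ and $H^\ell=R^\ell-\Xi'$, Algorithm 3 reads
$$H^\ell=G\Delta^\ell+\psi_{\ell-1}(\Xi'+H^{\ell-1}),\qquad\Delta^{\ell+1}=\Delta^\ell-p^{-1}G^\top\psi_\ell(\Xi'+H^\ell).$$
Define $E_\ell=\|\Delta^\ell-\bar\Delta^\ell\|_F+p^{-1/2}\|H^\ell-\bar H^\ell\|_F$. We have $\|G\|\le C\sqrt{Lp}$ with probability tending to one, so $E_0=o_P(1)$.

Consider a row with $|\langle\theta_2,g_i\rangle|\le L/3$ and $\|\bar h_i^\ell\|\le L/3$. Either $\xi_i=\bar\xi_i$, or both $|Z_i|$ and $|\bar Z_i|$ are at least $2L/3$. In the second case, $\xi_i+\bar h_i^\ell$ and $\bar\xi_i+\bar h_i^\ell$ both lie outside the support of $\psi_\ell$ when $L$ is large. In either case,
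$$\psi_\ell(\xi_i+\bar h_i^\ell)=\psi_\ell(\bar\xi_i+\bar h_i^\ell).$$
By Lemma 12 and Gaussian tails, the other rows form a fraction at most $\varepsilon_L+o_P(1)$. Since $\psi_\ell$ is bounded and Lipschitz,
$$p^{-1/2}\|\psi_\ell(\Xi'+H^\ell)-\psi_\ell(\bar\Xi+\bar H^\ell)\|_F\le CE_\ell+\varepsilon_L+o_P(1).$$
Subtracting the two recursions and using (8) gives $E_{\ell+1}\le CLE_\ell+\varepsilon_L+o_P(1)$. As $k$ is fixed, $E_k\le\varepsilon_L+o_P(1)$. Therefore
$$\|(\Delta^k)^\top\Delta^k-M_k\|\le\varepsilon_L+o_P(1).$$
Choose $L$ so that this $\varepsilon_L$ is at most $\delta/4$. ∎

## Appendix D. Proofs of the Upper Bounds

Condition on $(e,w_0)$, and put
$$\beta=\langle w,e\rangle,\qquad s=\langle f,e\rangle,\qquad u=Q_ew-w_0,\qquad v=Q_ef .$$
Since $f$ and $-f$ give the same model, we may assume $s\ge0$. The remaining samples satisfy
$$y_i-\langle w_0,x_i\rangle=\beta z_i+\langle u,g_i\rangle+\epsilon_i\big(sz_i+\langle v,g_i\rangle\big).\tag{9}$$
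Given the $z_i$, the ratios $b_i$ are therefore independent with mean $\beta$, and
$$b_i=\beta+s\epsilon_i+\frac{\langle u,g_i\rangle+\epsilon_i\langle v,g_i\rangle}{z_i},\qquad\operatorname{Var}(b_i)=s^2+\frac{\|u\|^2+\|v\|^2}{z_i^2}.\tag{10}$$
As $\mathbb P(|z_i|<\eta)\le0.8\eta$, Step 3 stops early with probability at most $\exp(-c\eta n)$.

### D.1 Proof of Theorem 9

On the event of Theorem 4, the variables $b_i-\beta$ with $|z_i|\ge1/2$ have sub-exponential norm at most $C\|f\|$. Except with probability $\delta/3$, there are at least $n_2/2$ of them. Bernstein's inequality then gives $|\hat\beta-\beta|^2\le C\|f\|^2t/n$, except with probability $\delta/3$. Finally,
$$\|\hat w-w\|^2=\|u\|^2+|\hat\beta-\beta|^2,\qquad (d+t)^2/n^2\le2d^2/n^2+2t/n .\qquad∎$$

### D.2 Proof of Theorem 6

Fix $\eta$ and consider any sequence of instances with $n/d\to\infty$. Step 1 changes $d^2/n^2$ by $o(1/n)$, so assume $d\ge n^{1/3}$. Let $\mathcal E$ be the event that the bound in Theorem 4 holds and Step 3 does not stop early. Its complement has probability at most $2\exp(-n^{1/3})$ for large $n$.

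**Outside $\mathcal E$.** Unless the LAD estimate is returned,
$$\|\hat w-w\|\le\|u\|+(1+\rho B)\max_{|z_i|\ge\eta}|b_i-\beta|.$$
By (10) and the moment bounds in Lemma 3 and Theorem 4, $\mathbb E\|\hat w-w\|^4\le C_\eta n^C\|f\|^4$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $o(\|f\|^2/n)$ to the risk.

**The component along $e$.** On $\mathcal E$ we have $\|u\|+\|v\|=o(\|f\|)$ and $s=(1-o(1))\|f\|$, uniformly. By (10),
$$\mathbb E\big[(\hat\beta-\beta)^2\mathbf 1_{\mathcal E}\big]\le\frac{(1+o(1))\|f\|^2}{(1-\eta)^2n},\qquad\mathbb E\big[(\hat s-s)^2\mathbf 1_{\mathcal E}\big]=o(\|f\|^2).$$
For the second bound, note that $\hat s$ differs from the empirical standard deviation of the $s\epsilon_i$ by at most the root mean square of $b_i-\beta-s\epsilon_i$.

**The component in $e^\perp$.** Condition on a pair $(e,w_0)$ satisfying the bound in Theorem 4. Let $\Theta=(u,-v)/(s\rho)$. For large $n$, we have $\|\Theta\|_F\le B$. By (9), the variables
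$$Y_i=\frac{y_i-\langle w_0,x_i\rangle-\beta z_i}{s\rho}$$
satisfy (2). The filter in Step 4 makes $T_i$ exactly uniform on $[-L,L]$. It keeps $N\sim\mathrm{Bin}(n_2,2L\rho\phi(L\rho))$ samples, so $N/p\to2\lambda L$. Also,
$$Y_i'=\frac s{\hat s}Y_i+\frac{\beta-\hat\beta}{\hat s}T_i,$$
which is a perturbation allowed by Theorem 5.

Thus $\|\tilde\theta_1-\theta_1\|^2\le\kappa+\eta$ with probability tending to one. Projection does not increase this error and bounds it by $4B^2$ in all cases. Hence $\mathbb E\|\check\theta_1-\theta_1\|^2\mathbf 1_{\mathcal E}\le\kappa+\eta+o(1)$. Since
$$Q_e(\hat w-w)=s\rho(\check\theta_1-\theta_1)+(\hat s-s)\rho\,\check\theta_1,$$
this component contributes at most $\|f\|^2\rho^2(\kappa+\eta+o(1))$.

Finally, $\rho=(1+o(1))\,d/((1-\eta)n)$. Adding the three contributions proves the theorem. ∎

### D.3 Proof of the upper bound in Theorem 8

Modify Algorithm 4 in two ways. First, use $e=f/\|f\|$ throughout Algorithm 2, so that $\theta_2=0$. Second, replace Algorithm 3 by least squares with weights $\tau_i=(T_i^2+\delta)^{-1}$, for fixed $\delta>0$ and $L$ with $\alpha=2\lambda L>1$.

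Let $\Omega=\sum_i\tau_ig_ig_i^\top$. With probability tending to one, the spectrum of $\Omega/p$ is bounded away from $0$ and $\infty$. Replacing $Y$ by $Y'$ therefore changes the estimate by $o_P(1)$. With responses $Y$, the conditional mean squared error is at most $\operatorname{tr}\Omega^{-1}$, because $\tau_iT_i^2\le1$.

By Marchenko and Pastur (1967), the spectral distribution of $\Omega/p$ converges to a law whose Stieltjes transform $m(\zeta)$ satisfies
$$\frac1{m(\zeta)}=-\zeta+\alpha\,\mathbb E\frac{\tau_1}{1+\tau_1m(\zeta)}.$$
Letting $\zeta\uparrow0$ shows that $\operatorname{tr}\Omega^{-1}$ converges in probability to the positive root $a$ of
$$\lambda\int_{-L}^L\frac{a}{T^2+\delta+a}\,dT=1.$$
As $L\to\infty$ and $\delta\to0$, this equation becomes $\lambda\pi\sqrt a=1$, so $a\to2/\pi$. Choose $L$ and $\delta$ with $a\le2/\pi+\eta$. The argument of D.2 now applies with $2/\pi$ in place of $\kappa$. Since $\eta$ is arbitrary, this matches the lower bound in Theorem 8 asymptotically. ∎

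## Appendix E. Proofs of the Lower Bounds

### E.1 Technical Lemmas

For $\mu>0$ and $\Theta\in\mathbb R^{p\times2}$, let $\Pi_\mu$ be the Poisson process of points $(g,\mathbf y)\in\mathbb R^p\times\mathbb R^2$ with intensity
$$\mu p\;q(\mathbf y-\Theta^\top g)\;\mathcal N(0,I_p)(dg)\,d\mathbf y .$$
Write $\mathbf y=(Y,T)$. The coordinates $T$ form a Poisson process of rate $\mu p$ on $\mathbb R$, with independent marks $(g,Y)$ as in (2). In particular, Theorem 5 applies to the points of $\Pi_\lambda$ with $|T|\le L$.

**Lemma 13 (Information in new data).** *Let $\Theta$ be random. Given $\Theta$, let $\Pi'$ be distributed as $\Pi_\mu$ and independent of a random element $\mathcal D$. Suppose that $\hat\Theta$ and $M'$ are functions of $\mathcal D$ such that, almost surely,*
$$0\prec M:=(\Theta-\hat\Theta)^\top(\Theta-\hat\Theta)\preceq M'.$$
*Then*
$$I(\Theta;\Pi'\mid\mathcal D)\le\mu p\ \mathbb E\left[\sqrt{\det M'/\det M}\ \Psi(M')\right].$$

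*Proof.* The conditional information is at most the expected KL divergence of the law of $\Pi'$ given $\Theta$ from any law determined by $\mathcal D$. Choose the Poisson process with $q_{M'}(\mathbf y-\hat\Theta^\top g)$ in place of $q(\mathbf y-\Theta^\top g)$.

The KL divergence between two Poisson processes is the divergence $\mathsf D$ between their intensities. This is a direct computation on $\{|T|\le L\}$, where both intensities are finite, and it extends to $L=\infty$ by monotone convergence. Since $(\Theta-\hat\Theta)^\top g\sim\mathcal N(0,M)$, the divergence equals
$$\mu p\ \mathbb E_{h\sim\mathcal N(0,M)}\mathsf D\big(q(\cdot-h)\,\|\,q_{M'}\big).$$
The integrand is nonnegative, and the density of $\mathcal N(0,M)$ is at most $\sqrt{\det M'/\det M}$ times that of $\mathcal N(0,M')$. ∎

Let $S\in\mathbb R^{p\times2}$ have i.i.d. $\mathcal N(0,1/p)$ entries, conditioned on $\frac12I\preceq S^\top S\preceq2I$. The conditioning event has probability tending to one as $p\to\infty$. Let $\pi_K$ be the law of $KS$.

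**Lemma 14 (Local lower bound).** *For every small $\delta>0$ there is $K_{\max}$ such that the following holds for all large $p$. For some $K\in[1,K_{\max}]$, every randomized estimator $\hat\theta_1$ based on $\Pi_\lambda$ satisfies*
$$\mathbb E_{\Theta\sim\pi_K}\|\hat\theta_1-\theta_1\|^2\ge\kappa-C\delta .$$

*Proof.* Let $k=\lceil\delta^{-2}\rceil$, $K_j=(1+\delta)^j$ and $K_{\max}=K_k$. Let $\tilde\Theta$ be the estimator of Theorem 5 with $B=2K_{\max}$ and accuracy $\delta$. Write $\tilde\Delta=\Theta-\tilde\Theta$ and $\tilde M=\tilde\Delta^\top\tilde\Delta$. The event $\mathcal A=\{\|\tilde M-M_\star\|\le\delta\}$ has probability tending to one under each $\pi_{K_j}$. Below, $\delta$ is fixed as $p\to\infty$, and $C$ does not depend on $\delta$.

**Step 1: choosing the scale.** Let $F(\mu)=I(\Theta;\Pi_\mu)$ under $\pi_1$. Since $q(K\xi)=q(\xi)/K$, dividing $\mathbf y$ by $K$ turns the process with parameters $(\mu,KS)$ into the process with parameters $(K\mu,S)$. So the information under $\pi_K$ is $F(K\mu)$. Lemma 13 with $\hat\Theta=0$ and $M'=2I$ gives $F(\mu)\le C\mu p$.

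On $\mathcal A$ we have $\|\tilde\Delta\|_F^2\le r^2:=\operatorname{tr}M_\star+1$. For large $p$, any Frobenius ball of radius $r$ has $\pi_K$-mass at most
$$2\Big(\frac p{2\pi K^2}\Big)^p\frac{(\pi r^2)^p}{p!}\le\Big(\frac C{K^2}\Big)^p .$$
Fano's inequality, that is, data processing applied to the event $\{\|\tilde\Delta\|_F\le r\}$, gives
$$F(\lambda K_k)\ge(1-o(1))\,(2p\log K_k-Cp)-\log2 .$$
Hence $F(\lambda K_k)-F(\lambda)\ge2pk\log(1+\delta)-Cp$ for large $p$. For some $j<k$, therefore,
$$F(\lambda K_{j+1})-F(\lambda K_j)\ge p\delta(2-C\delta).$$
Fix $K=K_j$ and $\Theta\sim\pi_K$. Let $\Pi$ and $\Pi'$ be conditionally independent copies of $\Pi_\lambda$ and $\Pi_{\delta\lambda}$. By superposition and random splitting, the pair is equivalent to $\Pi_{(1+\delta)\lambda}$. The chain rule gives
$$I(\Theta;\Pi'\mid\Pi)\ge p\delta(2-C\delta).\tag{11}$$

**Step 2: combining the two estimators.** Compute $\hat\theta_1$ and $\tilde\Theta$ from $\Pi$. We include their independent randomness in $\Pi$, which does not affect (11). Let $\nu$ be a unit vector parallel to $\hat\theta_1-\tilde\theta_1$, chosen arbitrarily if this difference is zero. Put $m=\tilde\Delta^\top\nu\in\mathbb R^2$. Then $mm^\top\preceq\tilde M$, and
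$$\|\hat\theta_1-\theta_1\|^2\ge\|Q_\nu(\tilde\theta_1-\theta_1)\|^2=\tilde M_{11}-m_1^2.\tag{12}$$

Let the message $\omega$ record whether $\mathcal A$ holds and, if so, a nearest point $\bar m\in\delta\mathbb Z^2$ to $m$. The number of possible messages depends only on $\delta$. With $\mathcal D=(\Pi,\omega)$,
$$I(\Theta;\Pi'\mid\Pi)\le I(\Theta;\Pi'\mid\mathcal D)+O_\delta(1).\tag{13}$$
We bound the right side by Lemma 13.

Off $\mathcal A$, take $\hat\Theta=0$ and $M'=2K^2I$. The quantity in the expectation of Lemma 13 is then at most $CK$.

On $\mathcal A$, take $\hat\Theta=\tilde\Theta+\frac12\nu\bar m^\top$. Its error matrix is
$$M=\tilde M-\tfrac12(m\bar m^\top+\bar mm^\top)+\tfrac14\bar m\bar m^\top=\bar M+O(\delta),\qquad\bar M:=M_\star-\tfrac34\bar m\bar m^\top .$$
For small $\delta$, we have $\bar M\succeq\frac15M_\star$. Hence $(1-C\delta)\bar M\preceq M\preceq M'$, where $M':=(1+C\delta)\bar M$ is a function of $\omega$. By Lemma 11 and (5),
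$$\lambda\sqrt{\frac{\det M'}{\det M}}\,\Psi(M')\le(1+C\delta)\Big(2-\frac38\bar m^\top M_\star^{-1}\bar m\Big)\le2+C\delta-c\|m\|^2 .$$

**Step 3: conclusion.** Combine (11), (13) and Lemma 13, and divide by $p\delta$:
$$2-C\delta\le2+C\delta-c\,\mathbb E\big[\|m\|^2\mathbf 1_{\mathcal A}\big]+o(1).$$
Thus $\mathbb E[\|m\|^2\mathbf 1_{\mathcal A}]\le C\delta$ for large $p$, uniformly over estimators. By (12),
$$\mathbb E\|\hat\theta_1-\theta_1\|^2\ge(\kappa-\delta)\,\mathbb P(\mathcal A)-C\delta ,$$
which proves the lemma. ∎

### E.2 Proof of the lower bound in Theorem 8

Take $f=(1,0,\dots,0)$ and write $x_i=(z_i,g_i)$. Under the prior $w\sim\mathcal N(0,\tau I)$, the posterior covariance is $(\tau^{-1}I+\Lambda)^{-1}$, where $\Lambda=\sum_ix_ix_i^\top/z_i^2$. Letting $\tau\to\infty$ gives $\mathcal R_{\rm or}\ge\mathbb E\operatorname{tr}\Lambda^{-1}$.

We have $\Lambda_{11}=n$, which settles $d=1$. For $d\ge2$, the Schur complement formula gives
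$$\operatorname{tr}\Lambda^{-1}\ge\frac1n+\operatorname{tr}\Omega^{-1},\qquad\Omega=\sum_{i\le n}\frac{g_ig_i^\top}{z_i^2}.$$
Add an independent sample $(z,g)$, and put $a=g^\top\Omega^{-1}g$, which is independent of $z$. Among the $n+1$ vectors $g_i/z_i$, the new one has leverage $a/(z^2+a)$. The leverages are exchangeable and sum to $d-1$. Therefore
$$\frac{d-1}{n+1}=\mathbb E\frac a{z^2+a}\le\lambda\pi\,\mathbb E\sqrt a\le\lambda\pi\sqrt{\mathbb E\operatorname{tr}\Omega^{-1}} .$$
Squaring and using $(\lambda\pi)^2=\pi/2$ proves the bound. ∎

### E.3 Proof of Theorem 7

Consider any sequence with $n/d\to\infty$. On a subsequence with $d$ bounded, the bound $\mathcal R\ge\mathcal R_{\rm or}\ge1/n$ suffices. So assume $p=d-1\to\infty$.

Fix a small $\delta$, take $K$ from Lemma 14, and let $\rho=p/((1+\delta)n)$. Use the prior
$$w=(\beta,\rho\theta_1),\qquad f=(1,-\rho\theta_2),$$
where $\beta\sim\mathcal N(0,1)$ and, independently, $\Theta$ has i.i.d. $\mathcal N(0,K^2/p)$ entries. Then $\mathbb E\|f\|^2=1+\rho^2K^2\to1$. It is therefore enough to bound the Bayes risk of an arbitrary estimator $\hat w$.

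**The first coordinate.** Given $f$ and the data, $w$ is Gaussian with precision matrix
$$\Lambda=\operatorname{diag}\Big(1,\frac p{\rho^2K^2}I_p\Big)+\sum_i\frac{x_ix_i^\top}{\langle f,x_i\rangle^2}.$$
Since $f_1=1$, Cauchy–Schwarz gives
$$(\Lambda^{-1})_{11}\ge\frac1{f^\top\Lambda f}=\frac1{n+1+p\|\theta_2\|^2/K^2}.$$
By Jensen's inequality, $\mathbb E(\hat w_1-w_1)^2\ge1/(n+d)$.

**The other coordinates.** The Gaussian law of $\Theta$ dominates $(1-o(1))\pi_K$ as a measure. At the cost of a factor $1-o(1)$, we may therefore take $\Theta\sim\pi_K$.

We simulate the sample from $\Pi_\lambda$. Draw $\beta\sim\mathcal N(0,1)$, keep each point with probability $\exp(-\rho^2T^2/2)$, and set
$$x=(\rho T,g),\qquad y=\beta\rho T+\rho Y .$$
The number of kept points is Poisson with mean $p/\rho=(1+\delta)n$. Given this number, the pairs $(x,y)$ in random order are i.i.d. from (1) with the above $w$ and $f$.

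With probability tending to one there are at least $n$ pairs. In that case, apply $\hat w$ to the first $n$ and set $\hat\theta_1=\hat w_{2:d}/\rho$. Otherwise set $\hat\theta_1=0$, which has loss at most $2K^2$. Lemma 14 gives
$$\mathbb E\|\hat w_{2:d}-w_{2:d}\|^2\ge\rho^2(\kappa-C\delta-o(1)).$$

Adding the two parts,
$$(1+o(1))\,\mathcal R(n,d)\ge\frac1{n+d}+\frac{(d-1)^2}{(1+\delta)^2n^2}\,\big(\kappa-C\delta-o(1)\big).$$
Since $\delta$ is arbitrary, the theorem follows. ∎
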